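# Guided Flow Matching with Sparse Observations under Mesh Refinement: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching models reconstruct PDE solutions from sparse observations by steering a pretrained flow. The cheapest steering rules change the state only at the sensors. One example is the observation guidance in the deterministic sampler of Zhang and Zhao (2026). We ask how many sensors such a rule needs on a grid of $m$ points, and show that for changes of bounded amplitude the answer is $m^{1/2+o(1)}$. We use the exact velocity field and a mesh-uniform entropy bound on the prior, which may be multimodal or singular. With at most $m^{1/2-c}$ sensors, every such rule asymptotically returns the field that the unguided flow would have returned from the same noise, even if the rule knows the true field. With at least $m^{1/2+c}$ sensors, an explicit Jacobian-free rule recovers the field under a stability condition. The sampler of Zhang and Zhao responds at the same threshold, but above it the output tends to an extreme point of the prior's support. For a Poisson model, its root-mean-square relative error tends to $\sqrt2$ below the threshold and to $1$ above it.

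## 1 Introduction

Forward and inverse PDE problems often come with point readings at only a few locations. A generative model of coefficient–solution pairs can supply the missing values, provided that its sampler can be made to respect the readings. Two sizes then enter the problem: the number $n$ of sensors and the number $m$ of grid values. For regular fields, the information in the readings depends on $n$ and hardly at all on $m$.

Zhang and Zhao (2026) proposed the flow matching framework FM4PDE for this task. Its deterministic sampler adds to the velocity the negative gradient of a loss, evaluated at the noisy state and multiplied by $b_t=1/t-1$. They bound the final loss in a fixed dimension. In their Poisson experiment, however, this sampler has small observation losses and relative errors of 84% and 63% (their Table 3). The observation gradient acts only at the sensors, and a sampler can fit those few values while leaving the field around them unchanged.

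This suggests a question: **as the mesh is refined, how many sensors does guidance at the sensors need before it affects the field?**

A scaling argument points to $\sqrt m$. Coarse features are chosen at times $t\approx m^{-1/2}$, when bounded changes to $n$ grid values alter the denoiser's log-likelihood by about $n/\sqrt m$. That argument leaves out the later times, when the alteration is of order $n$ and the flow may amplify small perturbations. We prove that $\sqrt m$ is nevertheless the threshold.

### 1.1 Related Works

**Generative Models with Sparse Observations.** DiffusionPDE (Huang et al., 2024) guides a joint model of coefficients and solutions, and FunDPS (Yao et al., 2025) does so in function space. The closest analysis is that of Lin et al. (2026). They show that cross-field guidance weakens when training data are scarce, and that sparse likelihood corrections decorrelate observed points from their neighbors. The replacement method is due to Song et al. (2021), and Rout et al. (2023) analyze a resampled version for data on a subspace. Porteous et al. (2026) and Xu et al. (2026) study the bias of guidance under exact priors. To our knowledge, no earlier result gives a sensor threshold under mesh refinement, or a lower bound for all guidance rules of this kind. Pointwise labels are known to produce isolated spikes in graph-based learning (Nadler et al., 2009), where Calder et al. (2020) replace them by source terms.

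**Dynamics of Flow Matching.** Rescaling the noise level by $\sqrt m$ is standard at high resolution (Hoogeboom et al., 2023; Esser et al., 2024). Permenter and Yuan (2024) view denoising as descent on a smoothed squared distance, and Cai et al. (2026) study attraction to the convex hull of the data. Our free energy is a version of that smoothed distance. We also use a covariance identity that Benton et al. (2024) applied to diffusion sampling.

### 1.2 Contributions

(i) **A lower bound for every guidance rule.** With high probability, no perturbation of $\ell^1$ size at most $m^{1/2-c}$ changes the output appreciably. This holds simultaneously for all such perturbations, however they are chosen (Theorem 5 and Corollary 6).

(ii) **Three regimes for the deterministic sampler.** Below the threshold it ignores the readings. At the threshold it shifts the initial noise by an explicit vector. Above the threshold it returns the field in the prior's support that has the largest inner product with the observed field (Theorem 9).

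(iii) **A matching algorithm.** Inserting the current residual at the sensors makes the flow perform Frank–Wolfe descent. Perturbations of $\ell^1$ size $m^{1/2+c}$ then give a polynomially small reconstruction error (Theorem 11).

(iv) **A solved example.** We verify the hypotheses and compute the limiting errors for forward and inverse Poisson problems (Proposition 12).

### 1.3 Paper Organization

Section 2 defines the samplers, and Section 3 proves the main results. Section 4 treats the Poisson equation. Section 5 discusses the scope of the results, and Section 6 concludes. The appendices cover log-concave priors, linear PDE residuals, and the stability condition.

## 2 Methodology

### 2.1 Preliminaries: Flow Matching

Stack the grid values of the coefficient $\boldsymbol a$ and the solution $\boldsymbol u$ into a random vector $X_1\in[-1,1]^m$. Let $\xi\sim\mathcal N(0,I)$ be independent of $X_1$. The exact endpoint prediction and velocity for the linear path (Lipman et al., 2023) are
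$$\Phi_t(x)=\mathbb E[X_1\mid tX_1+(1-t)\xi=x],\qquad u_t(x)=\frac{\Phi_t(x)-x}{1-t}.$$
The unguided trajectory $x_t^0=x_t^0(\xi)$ solves $\dot x=u_t(x)$ from $\xi$ and has the law of $tX_1+(1-t)\xi$. All samplers stop at $T=1-1/m$. We write $\|\cdot\|$ for the Euclidean and operator norms, and measure errors in $\|x\|_{\rm rms}=\|x\|/\sqrt m$.

**Definition 1 (Edits and Mass).** An *edit* is a bounded measurable map $e:[0,T]\to\mathbb R^m$. Its *mass* is $\sup_t\|e_t\|_1$. The guided trajectory is defined by
$$x_t=(1-t)\xi+t\bar x_t+e_t,\qquad \bar x_t=\frac{1-t}{t}\int_0^t\frac{\Phi_s(x_s)}{(1-s)^2}\,ds.\tag{1}$$

Here $\bar x_t$ is a weighted average of past endpoint predictions. By variation of constants, every guided ODE $\dot x=u_t(x)+f_t$ has the form (1), with $e_t=(1-t)\int_0^tf_s(1-s)^{-1}ds$.

**Rescaling.** Let $V=X_1/\sqrt m$ have law $\mu$, mean $\bar v$, and support $K$. The set $K$ lies in the unit ball. Let $D_r(z)$ and $\Sigma_r(z)$ be the mean and covariance of the posterior
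$$\pi_{r,z}(dV)\propto\exp\big(r\langle z,V\rangle-\tfrac12r^2\|V\|^2\big)\,\mu(dV).$$
Then $\nabla D_r=r\Sigma_r$ and $\|\Sigma_r\|\le1$. In the variables
$$r=\frac{\sqrt m\,t}{1-t},\qquad v_r=\frac{\bar x_t}{\sqrt m},\qquad G_r=\frac{e_t}{1-t},$$
Equation (1) becomes
$$\frac{d}{dr}(rv_r)=D_r(\xi+rv_r+G_r)=:\hat v_r,\qquad 0<r\le r_T\le m^{3/2}.\tag{2}$$
This equation has a unique solution with $rv_r\to0$ as $r\to0$, and $v_r\in\operatorname{conv}K$. We write $\pi_r$ for the posterior along the trajectory, so that $\hat v_r$ is its mean. We write $v_r^0$ for the solution with $G=0$.

The effect of a vector $g$ on the posterior is measured by the seminorm $[g]=\max_{v,v'\in K}\langle g,v-v'\rangle$. Since $\|V\|_\infty\le m^{-1/2}$ and $\langle g,\Sigma_rg\rangle\le[g]^2/4$,
$$[g]\le\frac{2\|g\|_1}{\sqrt m},\qquad\|\Sigma_rg\|\le\tfrac12\|\Sigma_r\|^{1/2}[g].\tag{3}$$
The output satisfies
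$$\|x_T/\sqrt m-v_{r_T}\|\le(1+\|\xi\|_{\rm rms})/m+\|e_T\|_{\rm rms}.\tag{4}$$

### 2.2 Guidance at the Sensors

Let $P:\mathbb R^m\to\mathbb R^n$ select $n$ distinct coordinates. The true field is $x^\dagger=\sqrt m\,v^\dagger$ with $v^\dagger\in K$, and the readings are $y=Px^\dagger$.

An edit supported on the sensors satisfies $\|e_t\|_1\le\|Px_t\|_1+\|P\xi\|_1+n$. Any rule that acts only there and keeps the state there bounded therefore has mass of order $n$. We consider three rules that act only at the sensors.

**Replacement.** This rule imposes $Px_t=ty+(1-t)P\xi$, so that $e_t=tP^\top(y-P\bar x_t)$.

**Deterministic Sampler.** With observation guidance and no clipping, the small-step limit of Algorithm 2 of Zhang and Zhao (2026) is
$$\dot x_t=u_t(x_t)-\zeta\,b_t\,\mathbf 1_{\{t\ge\epsilon\}}P^\top(Px_t-y),\qquad b_t=1/t-1.\tag{5}$$
In their notation, $\zeta=2\zeta_{\rm obs}/n$.

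**Residual Sampler.** The third rule inserts the misfit of the running average at the sensors, and then switches off.

> **Algorithm 1: Residual Guidance**
>
> **Require:** endpoint prediction $\Phi_t$, sensors $P$, readings $y$, gain $A$ (by default $A=1$).
>
> 1. Set $\alpha=An/\sqrt m$ and $t^*=\alpha^{2/3}/(\sqrt m+\alpha^{2/3})$. Draw $\xi\sim\mathcal N(0,I)$.
> 2. For $t<t^*$, follow (1) with $e_t=(1-t)AP^\top(y-P\bar x_t)$.
> 3. For $t\ge t^*$, follow (1) with $e_t=0$.
> 4. Return $x_T$.

Algorithm 1 changes each sensor value by at most $2A$ and uses no derivatives of the model. It is well defined because the right side of (2) is then $(r+A\sqrt m)$-Lipschitz in $rv_r$.

## 3 Theoretical Analysis

We consider a sequence of problems with $m\to\infty$. All constants are independent of $m$, and statements hold for sufficiently large $m$. A random quantity $Z_m$ is *polynomially small* if $\mathbb P(|Z_m|>m^{-c'})\to0$ for some $c'>0$.

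### 3.1 Assumptions

Fix constants $c_0,C_0>0$ and $\nu\ge1$. The lower bound uses only the first assumption.

**Assumption 1 (Mesh-Uniform Regularity).** For some $p\in(2,4)$ and every $\eta\in(0,1]$, the set $K$ contains an $\eta$-net with at most $\exp(C_0\eta^{-p})$ points.

Put $Q(v,v')=\frac mn\langle Pv,Pv'\rangle$. This is the average, over the sensors, of the product of the two fields.

**Assumption 2 (Sensor Quadrature).** There is a diagonal matrix $0\preceq W\preceq C_0I$ such that $|Q(v,v')-\langle Wv,v'\rangle|\le m^{-c_0}$ for all $v,v'\in K$.

The matrix $W$ records the sensor density and may vanish on an entire channel. The bound extends to $\operatorname{conv}K$ by bilinearity. We call $h=Wv^\dagger$ the *observed field*. A point $v\in K$ is *charged* if $\mu(B(v,\eta))\ge\exp(-C_0\eta^{-\nu})$ for all $\eta\in(0,1]$.

**Assumption 3 (Exposed Maximizer).** There is a charged point $v^*$ such that $\langle h,v^*-v\rangle\ge c_0\|v-v^*\|^\nu$ for all $v\in K$.

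**Assumption 4 (Stable Identification).** The point $v^\dagger$ is charged, and $\langle W(v-v^\dagger),v-v^\dagger\rangle\ge c_0\|v-v^\dagger\|^\nu$ for all $v\in\operatorname{conv}K$.

**Remark 2 (Scope of Assumption 1).** The condition $p>2$ is no restriction, since $p$ can be increased. Uniformly Lipschitz fields in dimension $d$ have sup-norm entropy $O(\eta^{-d})$, so every prior on such fields qualifies when $d\le3$. Planar two-phase Darcy media also qualify if their interfaces consist of boundedly many curves of bounded length. Indeed, the interfaces meet $O(\eta^{-2})$ squares of side $\eta^2$, which gives entropy $O(\eta^{-2}\log(2/\eta))$ for the coefficient. The solutions lie in a discrete $H^1$ ball, whose entropy is $O(\eta^{-2})$.

### 3.2 General Guidance Analysis

Set $\beta=2/(2+p)$, so that $1/3<\beta<1/2$. For a vector $g$ and a probability measure $\pi$ on $K$, we use the following notation.

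- $\Psi(r)=\log\mathbb E_\mu\exp(r\langle\xi,V-\bar v\rangle)$, with $\xi$ held fixed.
- $S_R=\sum_{j\ge1}\Psi(2^jR)/(2^{j-1}R)^2$.
- $\Delta_g(v)=\max_{v'\in K}\langle g,v'-v\rangle$, which is affine in $v$ and nonnegative on $\operatorname{conv}K$.
- $\mathcal F_r^g(v,\pi)=\mathbb E_\pi\big[\tfrac12\|V-v\|^2+\tfrac1r\Delta_g(V)-\tfrac1r\langle\xi,V-\bar v\rangle\big]+r^{-2}\,\mathrm{KL}(\pi\|\mu)$.
- $F_r^g(v)=\min_\pi\mathcal F_r^g(v,\pi)$, the *free energy*.

The function $\Psi$ is convex and nonnegative, and $\Psi(0)=0$. It is therefore nondecreasing for $r\ge0$. Hence $S_R$ bounds both $\sup_{r\ge R}\Psi(r)/r^2$ and $\int_R^\infty\Psi(r)r^{-3}dr$.

The Gibbs variational principle states that $\mathbb E_\pi f+\mathrm{KL}(\pi\|\mu)$ has minimum $-\log\mathbb E_\mu\exp(-f)$, attained at $\pi\propto\exp(-f)\mu$. It gives
$$\mathbb E_\pi\langle\xi,V-\bar v\rangle-\frac{\mathrm{KL}(\pi\|\mu)}r\le\frac{\Psi(r)}r,\qquad F_r^g\ge-\frac{\Psi(r)}{r^2}.\tag{6}$$
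It also shows that, for every $g$,
$$\pi_r\ \text{ minimizes }\ \mathcal F_r^g(v_r,\pi)-r^{-1}\mathbb E_\pi\langle G_r-g,V\rangle.\tag{7}$$

**Lemma 3 (Estimates along the Unguided Flow).** *Let $z_r^0=\xi+rv_r^0$ and $\Lambda_R=\int_0^Rr\|\Sigma_r(z_r^0)\|\,dr$. Under Assumption 1, for $R\ge1$,*
$$\mathbb ES_R\le CR^{-2\beta},\qquad\mathbb E\Lambda_R\le CR^{1-\beta},\qquad\mathbb E\,F_R^0(v_R^0)_+\le CR^{-2\beta}.$$

*Proof.* For $r\ge1$, take a net $\mathcal M$ of radius $\eta=r^{-\beta}$, and let $V'$ be the point of $\mathcal M$ nearest to $V$. Then
$$\Psi(r)\le r\max_{v\in\mathcal M}\langle\xi,v-\bar v\rangle+\log\mathbb E_\mu\exp(r\langle\xi,V-V'\rangle).$$
Dudley's (1967) inequality bounds the expected maximum by a constant times the integral of the square root of the metric entropy. Here it gives $C\int_0^2\max(s,\eta)^{-p/2}ds\le C\eta^{1-p/2}$. By Jensen's inequality, the last term has expectation at most $r^2\eta^2/2$. Thus $\mathbb E\Psi(r)\le Cr^{2-2\beta}$, and summation proves the first bound.

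Let $I(r)$ be the mutual information between $V$ and $rV+\xi$. Conditioning on $V'$ gives
$$I(r)\le\log|\mathcal M|+r^2\eta^2/2\le Cr^{2-2\beta}.$$
The variable $z_r^0$ has the law of $rV+\xi$. For $E(r)=\mathbb E\operatorname{tr}\Sigma_r(z_r^0)$, the Gaussian channel identities (Guo et al., 2005; Payaró and Palomar, 2009) read
$$I'(r)=rE(r),\qquad E'(r)=-2r\,\mathbb E\operatorname{tr}\big(\Sigma_r(z_r^0)^2\big).$$
In particular, $E$ is nonincreasing, so $E(r)\le2I(r)/r^2\le Cr^{-2\beta}$. For $s\ge1$, Cauchy–Schwarz now yields
$$\mathbb E\int_s^{2s}r\|\Sigma_r\|\,dr\le\Big(\frac{3s^2}2\Big)^{1/2}\Big(\int_s^{2s}r\,\mathbb E\operatorname{tr}(\Sigma_r^2)\,dr\Big)^{1/2}\le s\sqrt{E(s)}\le Cs^{1-\beta}.$$
Summing over dyadic intervals and using $\Lambda_1\le1/2$ proves the second bound.

Finally, let $p_R$ and $\varphi$ be the densities of $z_R^0$ and $\xi$. Expanding the square in $p_R(\xi+Rv)=\mathbb E_\mu\varphi(\xi+R(v-V))$ gives
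$$R^2F_R^0(v_R^0)=-\log p_R(z_R^0)+\log\varphi(\xi)-R\langle\xi,v_R^0-\bar v\rangle.$$
The first two terms together have expectation $I(R)$. Since $v_R^0$ is an average of posterior means, $\mathbb E\|v_R^0\|^2\le\mathbb E\|V\|^2$. The identity $\mathbb E\|\xi+Rv_R^0\|^2=m+R^2\mathbb E\|V\|^2$ then forces $\mathbb E\langle\xi,v_R^0\rangle\ge0$. Therefore $\mathbb EF_R^0(v_R^0)\le I(R)/R^2$. By (6), the negative part of $F_R^0$ is at most $\Psi(R)/R^2$, and the third bound follows. ∎

The next lemma shows that a trajectory with small free energy cannot travel far. The edit may switch arbitrarily fast, so we compare energies over short windows instead of differentiating along the trajectory.

**Lemma 4 (Trapping).** *Let $1\le R\le r_T$ and $0<\theta\le1$. Suppose that $[G_r-g]\le\theta r$ on $[R,r_T]$ for a fixed vector $g$. Then, for every $\xi$ and with a universal constant $C$,*
$$\sup_{R\le r\le r_T}\|v_r-v_R\|^2\le C\log m\,\big(F_R^g(v_R)_++S_R+\sqrt\theta\log m\big).$$

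*Proof.* Use the time $\tau=\log r$. Write $v(\tau)=v_r$, $f(\tau)=F_r^g(v_r)$ and $\psi(\tau)=\Psi(r)/r^2$. By (2), the velocity is $\dot v=\hat v_r-v_r$, and $\|\dot v\|\le2$. By (7), $\mathcal F_r^g(v_r,\pi_r)\le f(\tau)+\theta$.

For $r'\ge r$, direct expansion gives
$$\begin{aligned}\mathcal F_{r'}^g(v_{r'},\pi_r)-\mathcal F_r^g(v_r,\pi_r)={}&-\langle\hat v_r-v_r,v_{r'}-v_r\rangle+\tfrac12\|v_{r'}-v_r\|^2\\&+\Big(\frac1r-\frac1{r'}\Big)\Big(\mathbb E_{\pi_r}[\langle\xi,V-\bar v\rangle-\Delta_g(V)]-\Big(\frac1r+\frac1{r'}\Big)\mathrm{KL}(\pi_r\|\mu)\Big).\end{aligned}$$
By (6), the second line is at most $(1-r/r')\psi(\tau)$. Hence, for $\tau'\ge\tau$,
$$f(\tau')\le f(\tau)-\langle\dot v(\tau),v(\tau')-v(\tau)\rangle+2(\tau'-\tau)^2+\theta+(\tau'-\tau)\psi(\tau).\tag{8}$$

Put $\delta=\sqrt\theta$ and $\tau_0=\log R$, and fix $\tau_1\in[\tau_0,\log r_T]$. If $\tau_1-\tau_0\le\delta$, the displacement is at most $2\delta$. Otherwise define $w(\tau')=(v(\tau')-v(\tau'-\delta))/\delta$. The inner product in (8) is the $\tau$-derivative of $-\frac12\|v(\tau')-v(\tau)\|^2$. Averaging (8) over $\tau\in[\tau'-\delta,\tau']$ therefore gives
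$$\frac\delta2\|w(\tau')\|^2\le\frac1\delta\int_0^\delta\big(f(\tau'-s)-f(\tau')\big)\,ds+3\delta^2+\int_{\tau'-\delta}^{\tau'}\psi.\tag{9}$$

We have $f\ge-S_R$ by (6), and $f\le f(\tau_0)+7\delta+S_R$ on $[\tau_0,\tau_0+\delta]$ by (8). Thus, for $0\le s\le\delta$,
$$\int_{\tau_0+\delta}^{\tau_1}\big(f(\tau'-s)-f(\tau')\big)\,d\tau'=\int_{\tau_0+\delta-s}^{\tau_0+\delta}f-\int_{\tau_1-s}^{\tau_1}f\le s\big(f(\tau_0)+7\delta+2S_R\big).$$
Let $\ell=\tau_1-\tau_0\le\frac32\log m$. Integrating (9), we obtain
$$\int_{\tau_0+\delta}^{\tau_1}\|w\|^2\le f(\tau_0)+4S_R+7\delta+6\ell\delta.$$
The integral of $w$ is the average of $v$ over the last window minus its average over the first. It differs from $v(\tau_1)-v(\tau_0)$ by at most $2\delta$. So $\|v(\tau_1)-v(\tau_0)\|\le2\delta+(\ell\int\|w\|^2)^{1/2}$, which proves the lemma. ∎

The two lemmas combine because $p<4$ leaves a time at which the free energy is already $o(1/\log m)$, while the accumulated expansion is still $m^{o(1)}$.

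**Theorem 5 (Stability against All Small Edits).** *Under Assumption 1, fix $c>0$ and let $\kappa=(4-p)/(4+2p)$. There is a set $\mathcal G\subset\mathbb R^m$, depending only on $\mu$, $p$ and $c$, with $\mathbb P(\xi\notin\mathcal G)\le C(\log m)^{-\kappa}$ and the following property. For every $\xi\in\mathcal G$ and every edit such that*
$$[G_r]\le m^{-c}(r+1/r)\qquad\text{for }0<r\le r_T,\tag{10}$$
*we have*
$$\sup_{0<r\le r_T}\|v_r-v_r^0\|\le C(\log m)^{-\kappa/2}.$$

*Proof.* Let $R=(\log m)^{3/2}$. Since $\kappa=(3\beta-1)/2$, we have $R^{1-\beta}=(\log m)^{1-\kappa}$ and $R^{-2\beta}=(\log m)^{-1-2\kappa}$. Define
$$\mathcal G=\Big\{\xi:\ \Lambda_R\le\tfrac c6\log m,\quad F_R^0(v_R^0)_++S_R\le(\log m)^{-1-\kappa}\Big\}.$$
Lemma 3 and Markov's inequality give the probability bound.

First consider $r\le R$. The difference $d_r=r(v_r-v_r^0)$ has derivative $D_r(z_r^0+d_r+G_r)-D_r(z_r^0)$. By (3), removing $G_r$ from this expression changes it by at most $r[G_r]/2\le R^2m^{-c}$.

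Suppose that $2R\|d_r\|\le1$. For $s\in[0,1]$, the density of $\pi_{r,z_r^0+sd_r}$ with respect to $\pi_{r,z_r^0}$ is then at most $\exp(2r\|d_r\|)\le3$. Variance is the least mean squared deviation from a constant, so $\Sigma_r(z_r^0+sd_r)\preceq3\Sigma_r(z_r^0)$. Consequently,
$$\|d_r'\|\le3r\|\Sigma_r(z_r^0)\|\,\|d_r\|+R^2m^{-c}.$$
Grönwall's inequality gives $\|d_r\|\le rR^2m^{-c}\exp(3\Lambda_R)\le rR^2m^{-c/2}$. Since $2R^4m^{-c/2}<1$, the condition $2R\|d_r\|\le1$ persists up to time $R$. Hence $\|v_r-v_r^0\|\le R^2m^{-c/2}$ for $r\le R$.

Now consider $r\ge R$. The function $F_R^0$ is 2-Lipschitz on the unit ball, so $F_R^0(v_R)_++S_R\le2(\log m)^{-1-\kappa}$. Apply Lemma 4 to both trajectories, with $g=0$ and $\theta=2m^{-c}$. Each moves by at most $C(\log m)^{-\kappa/2}$ after time $R$. ∎

**Corollary 6 (Guidance below the Threshold).** *Under Assumption 1, $\|x_T-x_T^0\|_{\rm rms}\to0$ in probability in each of the following cases, for any fixed $c>0$:*

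*(a) the edit has mass at most $m^{1/2-c}$ with probability tending to one;*

*(b) the rule is replacement and $n\le m^{1-c}$.*

*In (a), the edit may depend on the noise, the prior and the entire true field.*

*Proof.* We use (3) and $1/(1-t)=1+r/\sqrt m$. In (a), $[G_r]\le2m^{-c}(1+r)$. In (b), $[G_r]\le4rn/m$. In both cases (10) holds with $c/2$ in place of $c$, and $\|e_T\|_{\rm rms}\to0$ in probability. It remains to note that $\|x_T-x_T^0\|_{\rm rms}\le\|v_{r_T}-v_{r_T}^0\|+\|e_T\|_{\rm rms}$. ∎

### 3.3 Deterministic Sampler Analysis

Above the threshold, the edit dominates the posterior at early times. The endpoint prediction then nearly maximizes a linear functional.

**Lemma 7 (Linear Maximization).** *Under Assumption 1, let $v^\circ$ be charged and let $\alpha\ge m^c$. Put $R_0=\alpha^{1/3}$ and $\eta=\alpha^{-1/(2\nu)}$. There is a point $\tilde v\in\operatorname{conv}K$ with $\|\tilde v-v^\circ\|\le\eta$ such that, with probability tending to one,*
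$$\langle G_r,\tilde v-\hat v_r\rangle\le5r,\tag{11}$$
$$F_r^g(v_r)\le\tfrac12\big(\|v_r-v^\circ\|+\eta\big)^2+\frac{\Delta_g(\tilde v)+2R_0}{r}\tag{12}$$
*for all edits, all $g$ and all $r\in[R_0,r_T]$.*

*Proof.* Let $\pi^\circ$ be $\mu$ conditioned on $B(v^\circ,\eta)$, and let $\tilde v$ be its mean. Then $\mathrm{KL}(\pi^\circ\|\mu)\le C_0\alpha^{1/2}\le R_0^2$. With probability tending to one, $|\langle\xi,\tilde v-\bar v\rangle|\le R_0$ and, by Lemma 3, $S_{R_0}\le1$. Evaluating $\mathcal F_r^g$ at $\pi^\circ$ gives (12).

On the same event, $\mathcal F_r^0(v_r,\pi^\circ)\le4$, and $\mathcal F_r^0(v_r,\pi_r)\ge-1$ by (6). Comparing $\pi_r$ with $\pi^\circ$ in (7), with $g=0$, gives (11). ∎

**Lemma 8 (The Edit of the Deterministic Sampler).** *Let $\chi_t=\exp(-\zeta\int_\epsilon^{\max(t,\epsilon)}b_s\,ds)$. The edit of (5) satisfies*
$$G_r=P^\top\big((1-\chi_t)(y-P\xi)+\rho_t\big),\qquad\|\rho_t\|_\infty\le4r/\sqrt m.\tag{13}$$
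*Suppose also that Assumptions 1 and 2 hold, and that $n\ge m^c$, $\zeta\ge c$ and $\epsilon\le m^{-1/2-c}$ for some $c>0$. Put $\alpha=n/\sqrt m$. Then there is $c'>0$ such that, with $\theta=m^{-c'}$ and probability tending to one,*
$$[G_r-\alpha h]\le\theta(\alpha+r+\alpha/r)\qquad\text{for }0<r\le r_T.\tag{14}$$

*Proof.* The vector $d_t=(Px_t-y)/(1-t)$ satisfies
$$\dot d_t=\frac{P\Phi_t(x_t)-y}{(1-t)^2}-\zeta b_t\mathbf 1_{\{t\ge\epsilon\}}d_t.$$
Therefore
$$d_t=\chi_t(P\xi-y)+\int_0^t\frac{\chi_t}{\chi_s}\,\frac{P\Phi_s(x_s)-y}{(1-s)^2}\,ds.\tag{15}$$
The integral has sup norm at most $2t/(1-t)=2r/\sqrt m$. The edit is supported on the sensors, and (1) gives $PG_r=d_t+y-P\xi+\frac t{1-t}(y-P\bar x_t)$. This proves (13).

For (14), we estimate the terms of (13) separately. Since $\langle P^\top y,v\rangle=\alpha Q(v^\dagger,v)$, Assumption 2 and (3) give
$$[P^\top y-\alpha h]\le2\alpha m^{-c_0},\qquad[P^\top y]\le2\alpha,\qquad[P^\top\rho_t]\le8rn/m.$$
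For the last term, this is of the required form when $n\le m^{1-c}$. We assert and use (14) only under this additional restriction.

For $v\in K$, the Gaussian variable $\langle P\xi,Pv\rangle/\alpha$ has variance at most $1/n$. If $v,v'\in K$ and $\|v-v'\|\le\eta$, then Assumption 2 and Cauchy–Schwarz give
$$\frac{|\langle P\xi,P(v-v')\rangle|}{\alpha}\le\frac{\|P\xi\|}{\sqrt n}\,(C_0\eta^2+4m^{-c_0})^{1/2}.$$
Take a net of radius $\eta=n^{-1/6}$. The Gaussian maximal inequality shows that $[P^\top P\xi]/\alpha$ has expectation at most $C(n^{-1/6}+m^{-c_0/2})$. It is therefore polynomially small.

Finally, $\chi_t\le\min\{1,(3\epsilon/t)^c\}$. If $r\ge m^{-c/2}$, then $\epsilon/t\le2m^{-c/2}$ and $\chi_t\le Cm^{-c^2/2}$. For smaller $r$, we have $\chi_t\le1\le m^{-c/2}/r$. Adding the estimates proves (14) for $m^c\le n\le m^{1-c}$. ∎

**Theorem 9 (Three Regimes of the Deterministic Sampler).** *Consider (5) under Assumption 1, and fix $c\in(0,1/4)$.*

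*(a) If $n\le m^{1/2-c}$, then $\|x_T-x_T^0(\xi)\|_{\rm rms}\to0$ in probability, for every choice of $\zeta\ge0$ and $\epsilon>0$.*

*For the next two statements, suppose also that Assumption 2 holds, that $\zeta\ge c$, and that $\epsilon\le m^{-1/2-c}$.*

*(b) If $c\sqrt m\le n\le\sqrt m/c$, then $\|x_T-x_T^0(\xi+\frac nmWx^\dagger)\|_{\rm rms}\to0$ in probability.*

*(c) If $m^{1/2+c}\le n\le m^{1-c}$ and Assumption 3 holds, then $\|x_T-\sqrt m\,v^*\|_{\rm rms}$ is polynomially small, where*
$$v^*=\operatorname*{argmax}_{v\in K}\,\langle Wv^\dagger,v\rangle.$$

*Proof.* By (13), the mass is at most $5n+\|P\xi\|_1$, and $\|e_T\|\le5\sqrt n+\|P\xi\|$. The first bound, Markov's inequality and Corollary 6 prove (a). The second bound makes the right side of (4) polynomially small in all three cases, so it suffices to locate $v_{r_T}$. In (b) and (c) we have $m^c\le n\le m^{1-c}$, so (14) applies.

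For (b), put $\xi'=\xi+\alpha h=\xi+\frac nmWx^\dagger$. The trajectory solves (2) with noise $\xi'$ and rescaled edit $G_r-\alpha h$. Since $\alpha$ is bounded, (14) implies (10) with exponent $c'/2$. Let $\mathcal G$ be the corresponding set from Theorem 5. A Gaussian change of measure and Cauchy–Schwarz give
$$\mathbb P(\xi'\notin\mathcal G)\le\exp(\alpha^2\|h\|^2/2)\,\mathbb P(\xi\notin\mathcal G)^{1/2}\to0.$$
Theorem 5 now proves (b).

For (c), apply Lemma 7 with $v^\circ=v^*$, and work on the event where (11), (12) and (14) hold. Set
$$\sigma=\max(\theta,\eta)^{1/2},\qquad R=\sigma\alpha.$$
Then $\alpha^{3/4}\le R\le\sqrt m$, and both $\sigma$ and $R_0/R$ are polynomially small. We have $\Delta_h(v)=\langle h,v^*-v\rangle$ and $\Delta_h(\tilde v)\le C_0\eta$. For $R_0\le r\le R$, Equations (11) and (14) yield
$$\Delta_h(\hat v_r)=\Delta_h(\tilde v)+\langle h,\tilde v-\hat v_r\rangle\le C_0\eta+2\theta+6r/\alpha\le C\sigma.$$
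The point $v_R$ is the average of $\hat v_r$ over $[0,R]$, so $\Delta_h(v_R)\le C(\sigma+R_0/R)$. Assumption 3 extends to $\operatorname{conv}K$ by Jensen's inequality. Hence $\|v_R-v^*\|$ is polynomially small.

Take $g=\alpha h$. Then $\Delta_g(\tilde v)/R\le C_0\eta/\sigma\le C_0\sigma$, so (12) makes $F_R^g(v_R)_+$ polynomially small. So is $S_R$, by Lemma 3. For $r\ge R$, Equation (14) gives
$$[G_r-g]\le\theta(2/\sigma+1)r\le3\sigma r.$$
Lemma 4 shows that $\|v_{r_T}-v_R\|$ is polynomially small, which proves (c). ∎

**Remark 10 (Small Loss and Large Error).** For fixed $m$ and $\epsilon<T$, Equation (15) shows that $Px_T\to y$ as $\zeta\to\infty$. Theorem 9 places no upper bound on $\zeta$. Each of its conclusions is therefore compatible with an arbitrarily small observation loss.

### 3.4 Residual Sampler Analysis

The deterministic sampler makes the denoiser maximize a fixed functional. Algorithm 1 makes it maximize the negative gradient of the observation loss at $v_r$. Since $v_r$ averages the maximizers, Equation (2) becomes a continuous version of the method of Frank and Wolfe (1956).

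**Theorem 11 (Recovery above the Threshold).** *Under Assumptions 1, 2 and 4, suppose that $m^{1/2+c}\le An\le m$ for some $c>0$. Then Algorithm 1 has mass at most $2An$, and $\|x_T-x^\dagger\|_{\rm rms}$ is polynomially small.*

*Proof.* The mass bound follows from $\|y-P\bar x_t\|_\infty\le2$. Apply Lemma 7 with $v^\circ=v^\dagger$ and $\alpha=An/\sqrt m$. The switching time $t^*$ corresponds to $R=\alpha^{2/3}$. For $r<R$ and every $v$,
$$\langle G_r,v\rangle=\alpha Q(v^\dagger-v_r,v).$$

Let $L(r)=Q(v_r-v^\dagger,v_r-v^\dagger)\le4$, which is the observation loss of $\bar x_t$. For $R_0\le r<R$, Equation (2), Equation (11) and Assumption 2 give
$$\begin{aligned}\tfrac12rL'(r)+L(r)&=Q(v^\dagger-v_r,\tilde v-\hat v_r)+Q(v^\dagger-v_r,v^\dagger-\tilde v)\\&\le5\alpha^{-1/3}+2C_0\eta+4m^{-c_0}=:\varepsilon.\end{aligned}$$
Thus $(r^2L)'\le2r\varepsilon$, and $L(R)\le4(R_0/R)^2+\varepsilon$. By Assumptions 2 and 4,
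$$c_0\|v_R-v^\dagger\|^\nu\le L(R)+4m^{-c_0},$$
so $\|v_R-v^\dagger\|$ is polynomially small.

By (12) and Lemma 3, $F_R^0(v_R)_+$ and $S_R$ are polynomially small as well. The edit vanishes from time $R$ onward. Lemma 4 with $g=0$ and $\theta=1/m$, followed by (4), completes the proof. ∎

## 4 Example: The Poisson Equation

### 4.1 Problem Setting

Consider $\nabla^2\boldsymbol u=\boldsymbol a$ on the unit square with zero boundary values. Use the five-point Laplacian on an $N\times N$ interior grid, so that $m=2N^2$. For $k\in\{1,\dots,N\}^2$, the grid function $\phi_k(s)=\sin(\pi k_1s_1)\sin(\pi k_2s_2)$ has eigenvalue $-\lambda_k$, with $4|k|^2\le\lambda_k\le\pi^2|k|^2$. Take the prior
$$X_1=(\boldsymbol a,\boldsymbol u)=\sum_k\omega_k|k|^{-4}\big(\phi_k,-\phi_k/\lambda_k\big),$$
where the $\omega_k$ are independent and uniform on $[-1,1]$.

Draw $x^\dagger$ from this prior, with coefficients $\omega_k^\dagger$. Place $n=\lfloor m^\gamma\rfloor$ sensors uniformly at random on the coefficient (the forward problem), on the solution (the inverse problem), or on both. The truth, the sensors and the noise are independent. Use $\zeta\ge1$ and $\epsilon\le1/m$ in (5), and $A=1$ in Algorithm 1.

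### 4.2 Limiting Errors

**Proposition 12.** *For each of the three sensor placements, $\big(\mathbb E\|x_T-x^\dagger\|^2/\mathbb E\|x^\dagger\|^2\big)^{1/2}$ has the following limits.*

| Reconstruction | $0<\gamma<1/2$ | $1/2<\gamma<1$ |
|---|:-:|:-:|
| Replacement | $\sqrt2$ | $\sqrt2$ |
| Deterministic sampler (5) | $\sqrt2$ | $1$ |
| Algorithm 1 | $\sqrt2$ | $0$ |
| Any field in the prior's support that matches $y$ | $0$ | $0$ |

*For $\gamma>1/2$, the deterministic sampler approaches the field with coefficients $\operatorname{sign}\omega_k^\dagger$.*

*Proof.* Since $\sum_k|k|^{-4}<1$ and $\sum_k|k|^{-3}\le C$, the fields are bounded by one and uniformly Lipschitz. So Assumption 1 holds. Apply Hoeffding's inequality for sampling without replacement to pairs from a sup-norm net. This gives Assumption 2 with probability tending to one, where $W$ is $\operatorname{diag}(2I,0)$, $\operatorname{diag}(0,2I)$ or $I$.

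Write $V=\sum_k\omega_kf_k$. The $f_k$ are orthogonal both in the Euclidean inner product and with respect to $W$. They satisfy $\|f_k\|^2\asymp|k|^{-8}$ and $\langle Wf_k,f_k\rangle\ge c|k|^{-12}$. The set $K$ is convex, and the modes with $|k|>J$ contribute at most $CJ^{-6}$ to any squared distance in $K$. Fixing the remaining coefficients to accuracy $c\eta$, with $J=C\eta^{-1/3}$, shows that every point of $K$ is charged. For $v\in K$ and $J\ge1$,
$$\|v-v^\dagger\|^2\le CJ^4\langle W(v-v^\dagger),v-v^\dagger\rangle+CJ^{-6}.$$
Optimizing over $J$ gives Assumption 4 with $\nu=5$.

Let $v^*=\sum_k(\operatorname{sign}\omega_k^\dagger)f_k$. For $v=\sum_k\omega_kf_k\in K$,
$$\langle h,v^*-v\rangle=\sum_k\langle Wf_k,f_k\rangle\,|\omega_k^\dagger|\,|\operatorname{sign}\omega_k^\dagger-\omega_k|.$$
With probability at least $1-\varepsilon$, we have $|\omega_k^\dagger|\ge\varepsilon|k|^{-4}$ for all $k$. On this event,
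$$\|v-v^*\|^2\le C\varepsilon^{-1}J^8\langle h,v^*-v\rangle+CJ^{-6}.$$
So Assumption 3 holds with $\nu=5$ and constants depending only on $\varepsilon$.

Apply Corollary 6 and Theorems 9 and 11 conditionally on the truth and the sensors, and then let $\varepsilon\to0$. By (1) and (13), $\|x_T\|_{\rm rms}$ has bounded fourth moments, so the squared errors are uniformly integrable. An independent sample from the centered prior has relative error $\sqrt2$. The field $v^*$ has relative error $1$, because $\mathbb E(\operatorname{sign}\omega-\omega)^2=\frac13=\mathbb E\omega^2$. The last row follows from Assumptions 2 and 4. ∎

## 5 Discussion

### 5.1 Impact of Observation Sparsity

The last row of the table shows that the readings determine the field asymptotically for every $\gamma>0$. The threshold is therefore a limit on how guidance can pass information to the flow. For a fixed sensor array and bounded edits, refining the mesh eventually makes the sampler ignore the readings.

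### 5.2 Impact of Guidance Strength

Increasing $\zeta$ cannot cross the threshold, because the edit (13) saturates once the sensor values are fitted. Increasing the gain $A$ in Algorithm 1 can cross it, since only the product $An$ matters. For small $n$, however, this feeds the model large spikes, which a trained network may not handle as the exact denoiser does.

### 5.3 Comparison of Sampling Strategies

The limit in Theorem 9(c) equals the truth only when $v^\dagger$ maximizes $\langle Wv^\dagger,\cdot\rangle$ on $K$. By Cauchy–Schwarz, it does so if $\langle Wv,v\rangle$ is constant on $K$. An example is a sensed two-phase coefficient coded as $\pm1$.

The stochastic sampler of Zhang and Zhao injects fresh noise and backpropagates through $\Phi_t$. Both operations act on the whole grid, so our lower bound does not apply to it. The errors they report for the deterministic sampler are qualitatively consistent with Remark 10, but our asymptotic results do not establish their cause.

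## 6 Conclusion

Under a mesh-uniform entropy bound, guidance needs mass $m^{1/2-o(1)}$ to influence an exact flow matching model. Under stable identification, mass $m^{1/2+c}$ at the sensors suffices for recovery. Forcing the noisy state toward the readings reaches this threshold but selects an extreme point. Inserting the residual corrects that bias.

The results concern bounded priors, exact velocities and continuous time. The general rate in Theorem 5 is logarithmic, and we do not know whether $p<4$ is necessary. PDE residual guidance is covered only for linear equations below the threshold. Learned velocities and nonlinear residuals remain open.

## Appendix A. An Explicit Bound for Log-Concave Priors

**Proposition 13.** *If $\mu$ is log-concave, then for every $\xi$ and every edit of mass $M$,*
$$\|x_T-x_T^0\|_{\rm rms}\le3(1+\log m)\,M/\sqrt m.$$
*Assumption 1 is not needed.*

*Proof.* The posterior is $r^2$-strongly log-concave on the affine hull of $K$. The Brascamp–Lieb (1976) inequality gives $\Sigma_r\preceq r^{-2}I$, so $D_r$ is $1/r$-Lipschitz.

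Let $\varepsilon_r=\sup_z\|D_r(z+G_r)-D_r(z)\|$. For $t\le1/2$, Equation (3) gives $\varepsilon_r\le2\min(r,1)M/\sqrt m$. For $t\ge1/2$, the same bound follows from $\varepsilon_r\le\|G_r\|/r=\|e_t\|/(t\sqrt m)$.

With $d_r=r(v_r-v_r^0)$, we have $\|d_r\|'\le\|d_r\|/r+\varepsilon_r$, that is, $\|v_r-v_r^0\|'\le\varepsilon_r/r$. Both trajectories start at $\bar v$. Integration gives $\|v_{r_T}-v_{r_T}^0\|\le(2+3\log m)M/\sqrt m$. Adding $\|e_T\|_{\rm rms}\le M/\sqrt m$ completes the proof. ∎

## Appendix B. Linear PDE Residuals Do Not Remove the Threshold

Suppose that $BX_1=0$ almost surely for a matrix $B$, as for the discrete Poisson and Helmholtz equations. Add the PDE guidance $-\zeta'b_t\mathbf 1_{\{t\ge\epsilon\}}B^\top Bx_t$ to (5).

**Proposition 14.** *Let $\lambda=\zeta\log(1/\epsilon)$ with $\epsilon<T$. Under Assumption 1, if $n(1+\lambda)^2\le m^{1/2-c}$, then $\|x_T-x_T^0\|_{\rm rms}\to0$ in probability for every choice of $\zeta'\ge0$.*

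*Proof.* Put $w_t=\xi+G_r$, $H=\zeta P^\top P+\zeta'B^\top B$ and $q_t=(y-tP\bar x_t)/(1-t)$. Since $B\bar x_t=0$, for $t\ge\epsilon$ we have
$$\dot w_t=-b_tHw_t+\zeta b_tP^\top q_t,\qquad b_t\|q_t\|\le2\sqrt n/t.$$
Because $H\succeq0$, the vector $w_t$ is a deterministic linear contraction applied to $\xi$, plus a vector of norm at most $2\lambda\sqrt n$. Thus $\mathbb E\|Pw_t\|\le(1+2\lambda)\sqrt n$.

The seminorm $[\cdot]$ vanishes on the range of $B^\top$. By (3),
$$\mathbb E\sup_r[G_r]\le2\sqrt{\frac nm}\;\mathbb E\int_\epsilon^T\zeta b_t\big(\|Pw_t\|+\|q_t\|\big)\,dt\le C(1+\lambda)^2\frac n{\sqrt m}.$$
So (10) holds with exponent $c/2$, with probability tending to one. Theorem 5 and the identity $x_T=T\bar x_T+w_T/m$ finish the proof. ∎

## Appendix C. The Convex Hull in Assumption 4

**Proposition 15.** *There is a three-point prior on two channels, in which the first channel determines the field, with the following property. For one true field and a set of noises of probability $1/2$, no edit supported on the first channel recovers the field, whatever its mass.*

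*Proof.* Give each channel $m/2$ points. Let the prior be uniform on the constant pairs $(\frac12,0)$, $(-\frac12,0)$ and $x^\dagger=(0,1)$. Denote their posterior weights by $p_r^+$, $p_r^-$ and $p_r^\dagger$. The second channel of $\bar x_t$ is the constant $\bar p_r=r^{-1}\int_0^rp_s^\dagger\,ds$.

The first channel of the state cancels in the product $p_r^+p_r^-$, and
$$\frac{\sqrt{p_r^+p_r^-}}{p_r^\dagger}=\exp\Big(-r\langle\xi,v^\dagger\rangle+\frac{r^2}2\Big(\frac38-\bar p_r\Big)\Big).$$
Suppose that $\langle\xi,v^\dagger\rangle\le0$. While $\bar p_r\le3/8$, we have $p_r^++p_r^-\ge2p_r^\dagger$, and hence $p_r^\dagger\le1/3$. Since $\bar p_r\to1/3$ as $r\to0$, continuity gives $\bar p_r\le1/3$ for all $r$. The true second channel equals one. ∎

Thus Theorem 11 fails if Assumption 4 is imposed only on $K$, and no other rule acting at the sensors can restore it.
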